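# Higher-Order Bias Correction of the Cross-Validation Criterion for Estimators That Need Little Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara and Fujisawa reduced the bias of the cross-validation (CV) criterion to $O(n^{-2k})$, assuming that this bias has an expansion in powers of $1/n$. The assumption can fail even for the sample median, and their iteration can then enlarge the bias. We replace the omitted observations by copies of retained ones and combine $k$ criteria of this type. Suppose that the expected discrepancy of the fitted model is bounded and can be computed, with mean error $O(n^{-k})$, by $2k$ holders of the data who each write $b$ bits. We prove that the bias is then $O((b/n)^k)$, with no assumption of smoothness, stability or asymptotic expansion. Corrections of any order follow for non-smooth, strongly convex Lipschitz discrepancies with Hölder-continuous risk, and, under stated conditions, for several discontinuous procedures. In smooth regular models the order $n^{-2k}$ is retained. The bound is sharp for the proposed criterion up to logarithmic factors.

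*AMS subject classifications*: Primary 62G09; Secondary 62F07, 68Q11.
*Key words*: Bias correction, Communication complexity, Cross-validation criterion, Model selection, Non-smooth discrepancy.

## 1. Introduction

Suppose that $Y=(y_1,\dots,y_n)$ consists of independent copies of a random vector $y$ with unknown distribution $P$. An estimator $\hat\theta$ is commonly obtained by minimizing $\sum_i\psi(y_i|\theta)$ over a set $\Theta$, and it is judged by a possibly different discrepancy $\gamma$. The quantity to be estimated in model selection is the risk

$$R_\gamma=E[\rho(\hat\theta)],\qquad \rho(\theta)=E[\gamma(y|\theta)].\tag{1.1}$$

The CV criterion of Stone (1974) is biased for $R_\gamma$ because its fits use only $n-1$ observations.

Burman (1989) corrected the multifold version of CV. Yanagihara, Tonda and Matsumoto (2006) and Yanagihara *et al.* (2013) removed the leading bias term by reweighting a smooth discrepancy. The work closest to ours is Yanagihara and Fujisawa (2008). They combined the leave-$j$-out criteria, $j\le k$, into a criterion $\mathrm{CCV}_k$. Their Theorem 2.1 states that its bias is $O(n^{-2k})$ provided that, for sufficiently large $L$,

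$$E[\mathrm{CV}]=R_\gamma+\sum_{l=2}^L\beta_l n^{-l}+O(n^{-L-1}).\tag{1.2}$$

Higher-order corrections for functionals likewise rely on smoothness (Koltchinskii, 2022; Chang & Kuchibhotla, 2026), and the jackknife can behave badly without it (Jiao & Han, 2020). Stability arguments need no expansion, but their bounds are of first order in the stability coefficient (Aghbalou, Portier & Sabourin, 2022; Zou, Rahnama Rad & Maleki, 2026). For linear classifiers that minimize the empirical error, Huang (2026) removed the asymptotic bias of order $n^{-2/3}$. We know of no earlier correction of arbitrary order for general classes of non-smooth or discontinuous estimators.

Our aim is to obtain such a correction. We keep the training size equal to $n$ by duplicating observations. In place of (1.2), we ask that the fit be computable from separate blocks of the data with little communication. This yields a finite-sample bound that holds for any distribution. Under the conditions of Section 2.4, it covers penalized quantile regression, support vector machines, nearest-neighbour rules, best subset selection and minimization of the classification error. Under smoothness, moment and consistency conditions, the same criterion has bias $O(n^{-2k})$. We do not claim that (1.2) alone controls the new criterion.

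Section 2 defines the criterion, states the results and compares it with $\mathrm{CCV}_k$. Section 3 gives exact biases in an example, and Section 4 discusses the limitations. The proofs are collected in the Appendix.

## 2. Higher-Order Bias-Corrected CV by Duplication

### 2.1. Preliminary

Let $\hat\theta(Z)$ be any estimator that does not depend on the order of its $n$ arguments, and put $h(Z)=\rho(\hat\theta(Z))$. The parameter may be infinite-dimensional. All functions are assumed measurable. Fix an integer $k$ with $1\le k\le n/2$. For $0\le j\le k$, let

$$Y^{(j)}=(y_1,y_1,\dots,y_j,y_j,y_{j+1},\dots,y_{n-j}),\qquad R_j=E[h(Y^{(j)})].$$

We assume that $\gamma(y|\hat\theta(Y^{(j)}))$ is integrable for $y$ independent of $Y$. Note that $R_0=R_\gamma$.

Reading indices modulo $n$, form $Y_{[i,j]}$ from $Y$ by overwriting $y_i,\dots,y_{i+j-1}$ with copies of $y_{i+j},\dots,y_{i+2j-1}$. The *duplicating CV criterion* is

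$$\mathrm{DCV}_j=\frac1n\sum_{i=1}^n\gamma\bigl(y_i\,|\,\hat\theta(Y_{[i,j]})\bigr),\qquad 1\le j\le k.\tag{2.1}$$

Since $y_i$ is independent of $Y_{[i,j]}$, we have $E[\mathrm{DCV}_j]=R_j$.

Our assumption uses the blackboard model of communication. Put $m=\lfloor n/(2k)\rfloor$, so that $m\ge n/(4k)$. Cut an input $Z$ into $2k$ blocks of length $m$, and give each block to a different *holder*. The remaining entries are public, as is an auxiliary random variable $u$ independent of $Z$.

A *$b$-bit scheme* has $b\ge1$ rounds. In each round the holders write one bit each, in turn. A bit may be any function of the writer's block, the public information and the bits already written. The output $V(Z,u)$ is a real function of the public information and all the written bits. Longer messages simply occupy several rounds.

**Assumption C$(b,D,\eta)$.** *There is a $b$-bit scheme whose output lies in a fixed interval of length $D$ and satisfies*

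$$E\bigl|E[V(Z,u)\,|\,Z]-h(Z)\bigr|\le\eta$$

*whenever $Z$ is a fixed rearrangement of one of $Y^{(0)},\dots,Y^{(k)}$.*

The scheme appears only in proofs. It is never run, and it may depend on $P$, $n$ and $k$.

### 2.2. Basic Concept of the Correction

Take $k=1$. The bias of $\mathrm{DCV}_1$ is $R_1-R_0$. By symmetry, the two copies of the duplicated observation may be placed in different blocks, at a random position. A scheme for $h$ then becomes a test of whether the two holders share an observation. This is a form of the set disjointness problem, in which $b$ bits give an advantage of only $O(b/m)$.

For larger $k$, we group the holders into $k$ pairs and let each pair either share an observation or not. The $k$th difference of $R_0,\dots,R_k$ is the joint interaction of these $k$ choices. We show that each pair contributes a factor $O(b/m)$ to it, however the holders interact.

### 2.3. General Formula

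**Definition.** The $k$th corrected duplicating CV criterion is

$$\mathrm{CDCV}_k=\sum_{j=1}^k(-1)^{j+1}\binom kj\mathrm{DCV}_j.\tag{2.2}$$

The coefficients are those of bootstrap iteration (Hall & Martin, 1988). The criterion needs $kn$ fits and no derivatives. Its bias is

$$\mathrm{Bias}_k=E[\mathrm{CDCV}_k]-R_\gamma=-\sum_{j=0}^k(-1)^j\binom kjR_j.\tag{2.3}$$

Our main result, proved in Appendix A.1, is the following.

**Theorem 2.1.** *For every distribution and estimator satisfying Assumption* C$(b,D,\eta)$,

$$|\mathrm{Bias}_k|\le\frac D2\left(\frac{3b}{m}\right)^k+2^k\eta.\tag{2.4}$$

In particular, suppose that for some $\varepsilon\in(0,1)$ and each fixed $k$ the assumption holds with $b=O(n^{1-\varepsilon})$, $D=O(1)$ and $\eta=O(n^{-k})$. Then the bias is $O(n^{-\varepsilon k})$, so every order can be reached.

### 2.4. Classes of Estimators

We now give conditions stated directly in terms of the model. Appendices A.2–A.4 contain the proofs. In $O(\cdot)$ statements, $k$ is fixed unless we say otherwise.

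**Theorem 2.2.** *Let $\Theta\subset\mathbb R^q$ be compact and convex, with nonempty interior and diameter $d_\Theta$. Let $\hat\theta$ minimize $\sum_i\psi(y_i|\theta)$ on $\Theta$. Suppose that each $\psi(y|\cdot)$ is $\lambda$-strongly convex and has at every point a subgradient of norm at most $G$. Suppose also that*

$$|\rho(\theta)-\rho(\theta')|\le D(\|\theta-\theta'\|/d_\Theta)^\alpha$$

*for some $\alpha\in(0,1]$. Put $\kappa=1+G/(\lambda d_\Theta)$. Then, with an absolute constant $C$ and for all $k\le n/2$,*

$$|\mathrm{Bias}_k|\le D\left[\frac{Ckq^2\{\alpha^{-1}k\log n+\log(q\kappa)\}^2}{n}\right]^k.\tag{2.5}$$

*If in addition each $\gamma(y|\cdot)$ is $G'$-Lipschitz, then for every sample*

$$|\mathrm{CDCV}_k-\mathrm{CV}|\le\frac{(k+2)2^kGG'}{\lambda n}.\tag{2.6}$$

The conditions on $\psi$ hold for the check and hinge losses with bounded covariates and a ridge or elastic-net penalty. Since $\lambda$ enters (2.5) only through a logarithm, it may be as small as any fixed power of $1/n$. The dimension may grow like $n^{1/2-\varepsilon}$.

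When $q$ and all the constants are fixed, the choice $k=\lfloor\frac13\log_2n\rfloor$ gives a single criterion whose bias is smaller than every power of $1/n$. For Lipschitz $\gamma$, it differs from CV by $o(n^{-1/2})$.

Next we drop convexity. Call a sequence *negligible* if it is $O(n^{-A})$ for every $A$. For fixed $P,\psi,\gamma$ and a minimizer $\hat\theta$ of $\sum_i\psi(y_i|\theta)$ on $\Theta\subset\mathbb R^q$, consider the following conditions.

* **(R1)** On a neighbourhood in $\Theta$ of an interior point $\theta_0$, each $\psi(y|\cdot)$ is $C^{s+1}$, and its derivatives of orders $1,\dots,s+1$ are bounded in norm by a variable $M(y)$ with moments of all orders. Moreover, $E[\nabla\psi(y|\theta_0)]=0$ and $E[\nabla^2\psi(y|\theta_0)]$ is positive definite.
* **(R2)** For $j\le k$ and $\delta>0$, $\Pr(\|\hat\theta(Y^{(j)})-\theta_0\|>\delta)$ is negligible, and $E[h(Y^{(j)})^2]$ grows at most polynomially in $n$.

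**Theorem 2.3.** *Assume* (R1) *and* (R2).

(i) *If $s=1$ and $\rho$ is Hölder continuous near $\theta_0$, then $\mathrm{Bias}_k=O((n^{-1}\log^2n)^k)$.*

(ii) *If $s=2k$ and $\rho$ is $C^{2k}$ near $\theta_0$, then $\mathrm{Bias}_k=O(n^{-2k})$.*

Thus two derivatives of $\psi$ suffice for every order. With more derivatives, $\mathrm{CDCV}_k$ has the order of $\mathrm{CCV}_k$. The next theorem treats procedures that need not be continuous in the data.

**Theorem 2.4.** *Let $0\le\gamma\le1$.*

(i) *If $\hat\theta$ is any function of $\sum_iS(y_i)$, where $S(y)\in\{0,\dots,N\}^d$ and $N\ge1$, then*

$$|\mathrm{Bias}_k|\le\tfrac12\{3d\lceil\log_2(mN+1)\rceil/m\}^k.$$

(ii) *Let $\hat\theta$ be any function of $\sum_iS(y_i)$, where $S(y)\in\mathbb R^d$ has law $Q$ with finite second moments. Suppose that some convolution power of $Q$ has a nonzero absolutely continuous part. Then $|\mathrm{Bias}_k|\le(C_Qk/n)^k$ for all $k\le n/2$, where $C_Q$ depends only on $Q$.*

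(iii) *Let $y=(x,z)$, where $x$ has a density and $z=\pm1$. Let $\hat\theta$ be the $K$-nearest-neighbour classifier, for any $K\le n$, with ties in distance or vote resolved in favour of the label $+1$. If $\gamma$ is the 0–1 loss, then $\mathrm{Bias}_k=O((n^{-1}\log^2n)^k)$.*

(iv) *Let $y=(x,z)$, with $x$ in the unit ball of $\mathbb R^q$ and $z=\pm1$. Let $\psi=\gamma=1\{zx'\theta\le0\}$, and let $\hat\theta$ be the first empirical minimizer in an ordered set $\Theta_n\subset\mathbb R^q$ of polynomial size. Suppose that, for fixed $P$, $\theta_0$ and $c>0$, the variable $x'\theta_0$ has a bounded density, $\min_{\Theta_n}\rho\le\rho(\theta_0)+n^{-1/2}$, and $\rho(\theta)-\rho(\theta_0)\ge c\|\theta-\theta_0\|^2$ on $\Theta_n$. Then $\mathrm{Bias}_k=O((n^{-1/5}\log n)^k)$.*

Part (ii) applies to $S(y)=\mathrm{vech}(yy')$ when $y\in\mathbb R^p$ has a density and finite fourth moments, because a sum of $p$ copies then has a density. For bounded $\gamma$, it therefore covers the lasso, stepwise regression and best subset selection by AIC, computed from the cross-product matrix.

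### 2.5. Relation to $\mathrm{CCV}_k$ and Limits of the Correction

Let $\mathrm{CV}_j$ be the leave-$j$-out criterion. By Theorem 2.2 of Yanagihara and Fujisawa (2008),

$$\mathrm{CCV}_k=\sum_{j=1}^kc_{k,j}\mathrm{CV}_j,\qquad c_{k,j}=(-1)^{j+1}(w_{j-1}+w_j),\qquad w_j=\binom{k-1}{j}\Bigl(1-\frac jn\Bigr)^k.\tag{2.7}$$

The next result shows that this criterion can fail where ours succeeds. Both theorems of this subsection are proved in Appendix A.5.

**Theorem 2.5.** *Let $\hat\theta$ be the sample median, with the midpoint convention, and let $\gamma(y|\theta)=(y-\theta)^2$.*

(i) *If $P$ is uniform on $\{0,1\}$, the bias of $\mathrm{CCV}_k$ is $(-1)^n2^{k-3}\{2/(\pi n)\}^{1/2}\{1+o(1)\}$.*

(ii) *If $P$ is uniform on $[0,1]$ and $k\ge2$, the bias of $\mathrm{CCV}_k$ is $(-1)^n2^{k-3}n^{-2}\{1+o(1)\}$.*

(iii) *For every $P$ on $[0,1]$, the bias of $\mathrm{CDCV}_k$ is $O((n^{-1}\log^2n)^k)$.*

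Finally, apart from logarithmic factors, the rate in (2.4) cannot be improved, and neither can the range $b<m/3$ in which it is useful.

**Theorem 2.6.** (i) *For fixed $k$ and $a\in(0,1)$, there are a distribution and an estimator satisfying Assumption* C *with $b=O(n^{1-a}\log n)$, $D=1$ and $\eta=O(n^{-k})$, for which $|\mathrm{Bias}_k|=n^{-ak}$.*

(ii) *For each $n\ge2$ there is a minimum-discrepancy estimator, with $\psi=\gamma\in\{0,1\}$ on a finite sample space, that has the following two properties. It satisfies Assumption* C *for all $P$ and $k$, with $b\le Cm\log n$, $D=1$ and $\eta=0$, where $C$ is absolute. Yet every statistic $T(Y)$ has $|E[T]-R_\gamma|\ge1/4$ for some $P$.*

## 3. Numerical Study

In the setting of Theorem 2.5(i), both biases can be evaluated exactly. The risk is $1/2$ minus one quarter of the probability that zeros and ones are equally frequent. For $N$ independent observations, this probability is $\tau_N=2^{-N}\binom N{N/2}$ for even $N$ and $\tau_N=0$ for odd $N$. For $Y^{(j)}$, Fourier inversion gives $(2\pi)^{-1}\int_{-\pi}^{\pi}\cos^{n-2j}t\,\cos^j2t\,dt$. Hence, for even $n$,

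$$E[\mathrm{CCV}_k]-R_\gamma=\frac14\Bigl(\tau_n-\sum_{j=1}^kc_{k,j}\tau_{n-j}\Bigr),$$

$$\mathrm{Bias}_k=\frac1{8\pi}\int_{-\pi}^{\pi}\cos^{n-2k}t\,\sin^{2k}t\,dt=\frac{\tau_n}4\prod_{i=1}^k\frac{2i-1}{n-2i+1}.$$

Table 1 lists the values for $n=20$. Iteration increases the bias of $\mathrm{CCV}_k$ and reduces that of $\mathrm{CDCV}_k$.

**Table 1.** Biases for the median of 20 fair binary observations

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathrm{CCV}_k$ | 0.0440 | 0.0859 | 0.1574 | 0.2742 |
| $\mathrm{CDCV}_k$ | 0.00232 | 0.00041 | 0.00014 | 0.00007 |

## 4. Conclusion and Discussion

Duplicating observations allows the bias of CV to be corrected to any order for estimators that need little communication. The bound is non-asymptotic, and it applies to estimators for which (1.2) is false. Under the conditions of Theorem 2.3(ii), nothing is lost in order relative to $\mathrm{CCV}_k$.

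Some restriction on the estimator is unavoidable by Theorem 2.6(ii), in line with the impossibility results of Gastpar *et al.* (2023) and Luo and Barber (2024). Except for (2.6), our results concern the bias alone. The absolute values of the coefficients in (2.2) sum to $2^k-1$, so a large $k$ may increase the variance for an unstable estimator. We have not determined the $k$ that minimizes the mean square error.

## Appendix

### A.1. Proof of Theorem 2.1

We begin with an elementary inequality. Let $\phi(a)=a\log a-a+1\ge0$, with $0\log0=0$.

**Proposition A.1.** *For $a,a'\ge0$, we have $(a-1)(a'-1)\ge-\phi(a)-\phi(a')$.*

*Proof.* Only the case $a\ge1\ge a'$ needs to be treated. Put $s=1-a'\in[0,1]$. The function $a\mapsto(a-1)s-\phi(a)$ is maximal at $a=e^s$. Thus

$$(a-1)s-\phi(a)\le e^s-1-s=\sum_{r\ge2}\frac{s^r}{r!}\le\sum_{r\ge2}\frac{s^r}{r(r-1)}=\phi(1-s).\qquad\square$$

Let $\mu_0=P^m\otimes P^m$ be the law of two independent blocks $(x,x')$. Let $\mu_1$ be the law obtained from $\mu_0$ by choosing $i$ uniformly from $\{1,\dots,m\}$ and overwriting $x_i'$ with $x_i$.

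The next lemma is a version of the rectangle bound for set disjointness (Razborov, 1992). The coordinatewise use of information follows Bar-Yossef *et al.* (2004), and the linear relation between communication and advantage is due to Braverman and Moitra (2013). For product theorems for disjointness, see Klauck (2010). None of these results is used as a premise below.

**Lemma A.1.** *For sets $A,A'$ of blocks, put $\nu=\mu_0(A\times A')$ and $\nu'=\mu_1(A\times A')$. Then*

$$\nu-\nu'\le m^{-1}\nu\log(1/\nu).$$

*Proof.* We may assume $\nu>0$. Let $a_i$ be the density, with respect to $P$, of the $i$th marginal of $P^m(\cdot\,|A)$. Define $a_i'$ in the same way from $A'$. Conditioning on the shared observation gives

$$\nu'=\frac\nu m\sum_{i=1}^m\int a_ia_i'\,dP.$$

By Proposition A.1,

$$\int a_ia_i'\,dP\ge1-\int a_i\log a_i\,dP-\int a_i'\log a_i'\,dP.$$

The Kullback–Leibler divergence of $P^m(\cdot\,|A)$ from the product of its marginals equals $\log\{1/P^m(A)\}-\sum_i\int a_i\log a_i\,dP$, and it is nonnegative. The same holds for $A'$. Summing over $i$ gives $\nu'\ge\nu\{1-m^{-1}\log(1/\nu)\}$. $\square$

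The lemma is one-sided, and $\nu'$ may be much larger than $\nu$. We therefore dominate $|\nu'-\nu|$ by a linear combination of probabilities whose products can be summed exactly.

*Proof of Theorem 2.1.* For $s\in\{0,1\}^k$, let $E_s$ denote expectation under the following law. Blocks $2l-1$ and $2l$ have joint law $\mu_{s_l}$, independently for $l=1,\dots,k$, and the public entries are further independent draws from $P$. This is a mixture of the laws of rearrangements of $Y^{(|s|)}$, where $|s|=\sum_ls_l$. Hence $E_s[h]=R_{|s|}$, and (2.3) together with Assumption C gives

$$|\mathrm{Bias}_k|\le\Bigl|\sum_s(-1)^{|s|}E_s[V]\Bigr|+2^k\eta.\tag{A.1}$$

Condition on $u$ and the public entries. They are independent of the blocks, and their law does not depend on $s$. For a string $t\in\{0,1\}^{2kb}$, let $A_{t,a}$ be the set of blocks for which holder $a$, shown the preceding part of $t$ at each of its turns, writes the next bit of $t$. The written string equals $t$ exactly on $A_{t,1}\times\dots\times A_{t,2k}$. Put

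$$\nu_l(t)=\mu_0(A_{t,2l-1}\times A_{t,2l}),\qquad \nu_l'(t)=\mu_1(A_{t,2l-1}\times A_{t,2l}),\qquad \nu_l''(t)=4^{-b}.$$

Writing $V_t$ for the output on $t$, the conditional version of the sum in (A.1) is

$$\sum_tV_t\prod_{l=1}^k\{\nu_l(t)-\nu_l'(t)\}.\tag{A.2}$$

For any choice of $\sigma_l\in\{\nu_l,\nu_l',\nu_l''\}$, $l=1,\dots,k$, we have

$$\sum_t\prod_{l=1}^k\sigma_l(t)=1.\tag{A.3}$$

Indeed, let pair $l$ follow the scheme with input law $\mu_0$, follow it with input law $\mu_1$, or write independent fair bits, according to the choice of $\sigma_l$. The product in (A.3) is then the probability that $t$ is written.

Put $\Lambda=b\log4$ and $e_l=\{(\Lambda-1)\nu_l+\nu_l''\}/m$. The inequality $\nu\log(\nu''/\nu)\le\nu''-\nu$ and Lemma A.1 give

$$e_l\ge m^{-1}\nu_l\log(1/\nu_l)\ge\max(0,\nu_l-\nu_l').$$

Therefore $|\nu_l-\nu_l'|\le\nu_l'-\nu_l+2e_l$. The right side is a linear combination of $\nu_l,\nu_l',\nu_l''$ whose coefficients do not depend on $t$ and sum to $2\Lambda/m$. Multiplying over $l$, expanding and using (A.3), we obtain

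$$\sum_t\prod_l|\nu_l(t)-\nu_l'(t)|\le(2\Lambda/m)^k\le(3b/m)^k.$$

By (A.3) again, (A.2) is unchanged when a constant is subtracted from $V$, so we may take $|V_t|\le D/2$. Thus (A.2) is at most $(D/2)(3b/m)^k$ in absolute value. Averaging over the conditioning variables and using (A.1) proves (2.4). $\square$

### A.2. Proof of Theorem 2.2

We use the centre-of-gravity method with rounded messages, an idea that goes back to Tsitsiklis and Luo (1987). Grünbaum (1960) proved that each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma A.2.** *Let $B\subset\mathbb R^q$ be a convex body of diameter $d_B$, let $g(z|\theta)$ be a vector-valued function, and let $G>0$ and $0<\varepsilon\le1/2$. There is a scheme with $b\le Cq^2\log^2(q/\varepsilon)$ that determines a point $\tilde\theta\in B$ with the following property. Suppose that, on $B$,*

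* *each $\psi(z_i|\cdot)$ is $G$-Lipschitz and $\|g(z_i|\cdot)\|\le G$;*
* *$n^{-1}\sum_ig(z_i|\theta)$ is a subgradient of $\Psi(\theta)=n^{-1}\sum_i\psi(z_i|\theta)$ at every $\theta$.*

*Then $\Psi(\tilde\theta)\le\min_B\Psi+4\varepsilon Gd_B$.*

*Proof.* Put $B_1=B$ and $T=\lceil3q\log(1/\varepsilon)\rceil$. At step $t\le T$, let $\theta_t$ be the centroid of $B_t$. Each holder writes two block averages: that of $g(z_i|\theta_t)$, with error at most $\varepsilon G/\sqrt q$ in each coordinate, and that of $\psi(z_i|\theta_t)-\psi(z_i|\theta_1)$, with error at most $\varepsilon Gd_B$. Values outside the ranges implied by the hypotheses are truncated. This takes $O(q\log(q/\varepsilon))$ bits per step.

Combining the messages with the public entries gives $\Psi(\theta_t)-\Psi(\theta_1)$ to within $\varepsilon Gd_B$. It also gives a vector $\tilde g_t$ within $\varepsilon G$ of a subgradient at $\theta_t$, so that

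$$\Psi(\theta)\ge\Psi(\theta_t)+\tilde g_t'(\theta-\theta_t)-\varepsilon Gd_B\qquad(\theta\in B).\tag{A.4}$$

Set $B_{t+1}=\{\theta\in B_t:\tilde g_t'(\theta-\theta_t)\le0\}$.

Let $\theta^*$ minimize $\Psi$ on $B$. We claim that $\Psi(\theta_t)\le\Psi(\theta^*)+2\varepsilon Gd_B$ for some $t$. If some $\tilde g_t=0$, this follows from (A.4). Otherwise Grünbaum's inequality gives $\mathrm{vol}(B_{T+1})<\varepsilon^q\mathrm{vol}(B)$. Some point $\theta$ of $\theta^*+\varepsilon(B-\theta^*)$ is therefore removed at some step $t$. It satisfies $\tilde g_t'(\theta-\theta_t)>0$ and $\Psi(\theta)\le\Psi(\theta^*)+\varepsilon Gd_B$, so (A.4) again gives the claim.

Take as $\tilde\theta$ the $\theta_t$ with the smallest reported value. This costs at most a further $2\varepsilon Gd_B$. $\square$

*Proof of Theorem 2.2.* Apply Lemma A.2 with $B=\Theta$ and $\varepsilon=n^{-2k/\alpha}/(8\kappa)$, and output $V=\rho(\tilde\theta)$. Strong convexity gives

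$$\|\tilde\theta-\hat\theta\|^2\le8\varepsilon Gd_\Theta/\lambda\le n^{-2k/\alpha}d_\Theta^2.$$

Thus Assumption C holds with $\eta=Dn^{-k}$ and $b\le Cq^2\{\alpha^{-1}k\log n+\log(q\kappa)\}^2$. Theorem 2.1 and $m\ge n/(4k)$ give (2.5).

For (2.6), let $\theta$ and $\theta'$ minimize the discrepancies weighted by probability vectors $v$ and $v'$. Adding the two strong convexity inequalities gives

$$\lambda\|\theta-\theta'\|^2\le\sum_i(v_i-v_i')\{\psi(y_i|\theta')-\psi(y_i|\theta)\}\le G\|v-v'\|_1\|\theta-\theta'\|.$$

The weights of $Y_{[i,j]}$ and of the sample without $y_i$ are at $\ell_1$ distance at most $2(j+1)/n$. Hence $|\mathrm{DCV}_j-\mathrm{CV}|\le2(j+1)GG'/(\lambda n)$. The coefficients in (2.2) sum to one, and $\sum_j2(j+1)\binom kj\le(k+2)2^k$. This proves (2.6). $\square$

### A.3. Proof of Theorem 2.3

Let $4\lambda$ be the smallest eigenvalue of $E[\nabla^2\psi(y|\theta_0)]$. By dominated convergence, we can choose a closed ball $B$ of radius $r$ about $\theta_0$, inside the neighbourhoods in the hypotheses, such that

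$$E\Bigl[\sup_{\theta\in B}\|\nabla^2\psi(y|\theta)-\nabla^2\psi(y|\theta_0)\|\Bigr]\le\lambda.$$

Consider a fixed function of $y$ with moments of all orders. By Markov's inequality for high even moments, its average over $Y^{(j)}$ deviates from its mean by a fixed amount only with negligible probability. Apply this to the supremum above, to $\nabla\psi(y|\theta_0)$, to $\nabla^2\psi(y|\theta_0)$ and to $M(y)$. Together with (R2) and a union bound for the maximum, this shows that, except with negligible probability, $Z=Y^{(j)}$ and its average discrepancy $\Psi$ satisfy

$$\begin{gathered}\nabla^2\Psi\succeq\lambda I\text{ on }B,\qquad\|\nabla\Psi(\theta_0)\|<\lambda r/2,\qquad\hat\theta(Z)\in B,\\ n^{-1}\textstyle\sum_iM(z_i)\le E[M]+1,\qquad\max_iM(z_i)\le n.\end{gathered}\tag{A.5}$$

By (R2) and the Cauchy–Schwarz inequality, the integral of $|h(Z)|$ over an event of negligible probability is negligible.

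*Proof of* (i). Let $\alpha$ be the Hölder exponent. Apply Lemma A.2 with $g=\nabla\psi$, $G=n$ and $\varepsilon=n^{-1-2k/\alpha}$, and output $\rho(\tilde\theta)$. Under (A.5), $\|\tilde\theta-\hat\theta\|=O(n^{-k/\alpha})$. Hence Assumption C holds with $b=O(\log^2n)$, $D=O(1)$ and $\eta=O(n^{-k})$, and Theorem 2.1 applies. $\square$

*Proof of* (ii). For $t\in[-1,1]^k$, put

$$\Psi_t(\theta)=\frac1n\sum_{i=1}^n\psi(y_i|\theta)+\frac1n\sum_{l=1}^kt_l\{\psi(y_{2l-1}|\theta)-\psi(y_{2l}|\theta)\}.$$

If $t\in\{-1,0,1\}^k$ has $j$ nonzero entries, then $\Psi_t$ is the average discrepancy of a sample distributed as a rearrangement of $Y^{(j)}$. Let $F(t)$ be the value of $h$ at this sample. Define

$$\Delta_lF=\tfrac12(F|_{t_l=1}+F|_{t_l=-1})-F|_{t_l=0}.$$

By (2.3), $|\mathrm{Bias}_k|=|E[\Delta_1\cdots\Delta_kF]|$. At negligible cost, we restrict this expectation to the event that all $3^k$ samples satisfy (A.5).

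Since $\Psi_t$ is affine in $t$, the first two conditions of (A.5) then hold for all $t\in[-1,1]^k$. They imply that $\Psi_t>\Psi_t(\theta_0)$ on the boundary of $B$. So $\Psi_t$ has a unique minimizer $\theta(t)$ in $B$, and it is interior. By the implicit function theorem, $\rho(\theta(t))$ is a $C^{2k}$ extension of $F$ to the cube.

Put $\bar M=1+\max_{i\le2k}M(y_i)$ and $v=\bar Mt/n$. The partial derivatives of $\nabla\Psi_t(\theta)$ in $(\theta,v)$ of orders $1,\dots,2k$ are bounded by a nonrandom constant. The inverse Hessian has norm at most $1/\lambda$. Implicit differentiation expresses the $v$-derivatives of $\theta(t)$, up to order $2k$, as polynomials in these quantities, so they too are bounded.

Consequently $|\partial_{t_1}^2\cdots\partial_{t_k}^2F|\le C(\bar M/n)^{2k}$. Since $\Delta_lF=\frac12\int_{-1}^1(1-|t_l|)\,\partial_{t_l}^2F\,dt_l$ and $E[\bar M^{2k}]<\infty$, the result follows. $\square$

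### A.4. Proof of Theorem 2.4

For part (ii), the product over pairs can be taken directly by convolution. We need a standard smoothing estimate. For signed measures, $\|\cdot\|$ denotes the total variation norm.

**Lemma A.3.** *Under the assumption of* (ii), *for all $x\in\mathbb R^d$ and integers $r\ge0$,*

$$\|(\delta_x-\delta_0)*Q^{*r}\|\le C(1+\|x\|)(r+1)^{-1/2},$$

*where $C$ depends only on $Q$.*

*Proof.* Some power of $Q$ dominates a measure with a nonzero bounded integrable density. The convolution of this density with itself is continuous and nonzero. Hence $Q^{*r_0}\ge\varepsilon U$ for some $r_0$, some $\varepsilon\in(0,1)$, and a probability measure $U$ whose density is the square of a smooth compactly supported function. The score of $U$ has mean zero and a finite second moment $I$.

The score of $U^{*N}$ is the conditional expectation, given the sum, of the average of the $N$ individual scores. Its second moment is thus at most $I/N$. Integrating the gradient of the density along a segment gives $\|(\delta_x-\delta_0)*U^{*N}\|\le\|x\|(I/N)^{1/2}$ for $N\ge1$.

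Now $Q^{*r}$ is a mixture of convolutions of $U^{*N}$ with probability measures, where $N$ is binomial with parameters $\lfloor r/r_0\rfloor$ and $\varepsilon$. Using the bound $2$ when $N=0$, we get the bound $C(1+\|x\|)E[(N+1)^{-1/2}]$. Finally, $E[(N+1)^{-1}]\le r_0/\{\varepsilon(r+1)\}$, and Jensen's inequality completes the proof. $\square$

*Proof of* (i). Each holder writes its block sum, using $d\lceil\log_2(mN+1)\rceil$ bits. This determines $h$, so Theorem 2.1 applies with $D=1$ and $\eta=0$. $\square$

*Proof of* (ii). Let $S_1,S_2$ be independent with law $Q$, and let $Q_2$ be the law of $2S_1$. Put

$$W=Q_2-Q^{*2}=\tfrac12E[(\delta_{S_1}-\delta_{S_2})^{*2}].$$

The sum of $S$ over $Y^{(j)}$ has law $Q_2^{*j}*Q^{*(n-2j)}$. By (2.3), the binomial theorem and $0\le h\le1$,

$$|\mathrm{Bias}_k|\le\|W^{*k}*Q^{*(n-2k)}\|\le\|W*Q^{*(2m-2)}\|^k.$$

Lemma A.3 and the finiteness of the second moments give

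$$\|W*Q^{*(2m-2)}\|\le\tfrac12E\bigl[\|(\delta_{S_1}-\delta_{S_2})*Q^{*(m-1)}\|^2\bigr]\le C/m\le4Ck/n.\qquad\square$$

*Proof of* (iii). Let $u=(x_0,z_0)$ be a fresh draw from $P$. Given $x_0$, the distance $\|x-x_0\|$ has a continuous distribution function $H$. So the variables $U_i=H(\|x_i-x_0\|)$ belonging to distinct draws are independent and uniform.

Put $r=\lceil(k+2)\log_2n\rceil$. In each of $r$ bisection steps, the holders report how many of their $U_i$ lie at or below the current point. This locates the dyadic interval of length $2^{-r}$ that contains the $K$th smallest $U_i$. They then report the number of each label below and inside this interval. In all, $b=O(\log^2n)$.

With probability at least $1-n^22^{-r}\ge1-n^{-k}$, no two distinct draws fall in the same dyadic interval. In that case the entries in the located interval are copies of one observation, and the counts determine the vote at $x_0$. Output the 0–1 loss of this vote at $(x_0,z_0)$, or zero if the vote is undetermined. Then $D=1$ and $\eta\le n^{-k}$, and Theorem 2.1 applies. $\square$

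*Proof of* (iv). By Hoeffding's inequality and a union bound, the empirical error on $Y^{(j)}$ is within $n^{-2/5}$ of $\rho$ throughout $\Theta_n$, except with negligible probability. Every empirical minimizer then lies in

$$\Theta'=\{\theta\in\Theta_n:\|\theta-\theta_0\|\le r\},\qquad r=(3/c)^{1/2}n^{-1/5}.$$

An observation with $|x'\theta_0|>r$ has constant loss on $\Theta'$. By the density bound and Hoeffding's inequality, at most $Cn^{4/5}$ entries have $|x'\theta_0|\le r$, except with negligible probability.

A family of $N$ linear forms on $\mathbb R^q$ has $O(N^q)$ sign patterns. Hence the function $\psi(y|\cdot)$ on $\Theta_n$ can be named with $O(\log n)$ bits. Each holder lists these functions for its entries with $|x'\theta_0|\le r$, stopping after $Cn^{4/5}$ of them. Output $\rho$ at the first point of $\Theta'$ that minimizes the total loss of the listed and public entries. The output equals $h$ except with negligible probability. Theorem 2.1 applies with $b=O(n^{4/5}\log n)$. $\square$

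### A.5. Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* Let $r(N)$ be the risk of the median of $N$ independent observations, so that $E[\mathrm{CV}_j]=r(n-j)$. From (2.7), $\sum_jc_{k,j}=1$ and $c_{k,j}\to(-1)^{j+1}\binom kj$. If $\omega_N>0$ and $\omega_{N-1}/\omega_N\to1$, a term $-\{1+(-1)^N\}\omega_N$ in $r(N)$ therefore contributes

$$(-1)^n2^k\omega_n\{1+o(1)\}\tag{A.6}$$

to the bias of $\mathrm{CCV}_k$.

In case (i), $r(N)=1/2-\tau_N/4$, as in Section 3. By Stirling's formula, we may take $\omega_N\sim\frac18\{2/(\pi N)\}^{1/2}$, and (A.6) gives the assertion.

In case (ii), $\rho(\theta)=1/12+(\theta-1/2)^2$. The $i$th and $j$th uniform order statistics, $i\le j$, have covariance $i(N+1-j)/\{(N+1)^2(N+2)\}$. It follows that

$$r(N)=\frac1{12}+\frac1{4(N+2)}-\frac{1+(-1)^N}{8(N+1)(N+2)}.$$

The first two terms contribute $(4n^2)^{-1}\sum_jjc_{k,j}+O(n^{-3})$. This is $o(n^{-2})$, because $\sum_j(-1)^jj\binom kj=0$ for $k\ge2$. The last term is covered by (A.6).

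For (iii), bisection with reported counts locates the middle order statistics to within $n^{-k}$, with $b=O(\log^2n)$. Since $\rho$ is bounded and Lipschitz on $[0,1]$, Theorem 2.1 applies with $\eta=O(n^{-k})$. $\square$

*Proof of Theorem 2.6.* (i) Let $P$ be uniform on $[0,1]$ and $\gamma(y|\theta)=\theta$. Set $\hat\theta=1$ if at least $k$ distinct values in $[0,n^{-a}]$ are repeated in the sample, and $\hat\theta=0$ otherwise. Then $R_j=0$ for $j<k$ and $R_k=n^{-ak}$, so $|\mathrm{Bias}_k|=n^{-ak}$.

Each holder lists the first $\lceil(k+2)\log_2n\rceil$ binary digits of each of its entries in $[0,n^{-a}]$, stopping after $\lceil2n^{1-a}\rceil+k$ entries. A list is cut short with negligible probability. Two distinct draws share their digits with probability at most $n^{-k}$. Outside these events, the lists and the public entries determine $\hat\theta$.

(ii) We use the polynomial construction behind the secret sharing scheme of Shamir (1979). Gastpar *et al.* (2023) use related finite-field examples. Choose a prime $r$ with $n(n+1)<r\le2n(n+1)$, and let $y=(x,z)\in\mathbb F_r^2$. Let $\Theta$ consist of the polynomials over $\mathbb F_r$ of degree less than $n$, and let $\psi=\gamma=1\{z\ne\theta(x)\}$. Break ties by a fixed ordering of $\Theta$. A holder can write its whole block with $2m\lceil\log_2r\rceil$ bits, which verifies Assumption C.

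For a polynomial $f$, let $P_f$ be the law of $(x,f(x))$ with $x$ uniform. Take $f\in\Theta$. Under $P_f$, we have $\hat\theta=f$ whenever the $x_i$ are distinct, so $R_\gamma\le n(n-1)/(2r)$. Under $P_{f+x^n}$, each $\theta\in\Theta$ agrees with $f+x^n$ at no more than $n$ points, so $R_\gamma\ge1-n/r$. The gap between these two bounds is at least $1/2$.

Now draw $f$ uniformly from $\Theta$. Its values at any $n$ or fewer distinct points are independent and uniform, and so are those of $f+x^n$. Thus $Y$ has the same law in the two mixtures, and $E[T]$ has the same average over the two families. Its distance from $R_\gamma$ must therefore be at least $1/4$ for some member of one of them. $\square$
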